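# Computing Fisher's Market Clearing Prices with Taxes in Strongly Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a strongly polynomial time algorithm for computing an equilibrium of Fisher's linear market in which each buyer pays her own proportional tax, or receives her own subsidy, on each good. The tax revenue leaves the market. The model also allows spending constraints, tax brackets, and a utility for unspent money. With taxes, the set of equilibrium prices need not be convex, and we show that solving mean payoff games reduces to finding an equilibrium, even with a single fixed tax rate.

The algorithm uses the recent polynomial time method for approximating fixed points of $\ell_\infty$-nonexpansive maps. It calls that method only with a precision that depends on the dimensions of the market. We also obtain a polynomial, but not strongly polynomial, exact algorithm for strongly connected linear exchange economies with nonnegative proportional taxes whose revenue is returned in fixed shares.

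## 1 Introduction

In Fisher's market, buyers with fixed budgets compete for divisible goods. For linear utilities, Eisenberg and Gale [10] described the equilibrium by a convex program. Devanur et al. [8] gave a combinatorial polynomial time algorithm, and Orlin [19] gave a strongly polynomial one. Orlin closed by raising the question of extensions of the linear model. Strongly polynomial algorithms have since been found for spending constraint utilities [23], linear exchange markets [14], and Arctic auctions [13].

In all of these markets the seller receives what the buyer pays, and the equilibria solve a convex program. A tax, tariff, commission or subsidy that depends on the buyer and the good destroys both properties. Such taxes are a classical reason for computing equilibria. Shoven and Whalley [20] treated them with Scarf's fixed point method, which has no polynomial bound.

This paper gives a deterministic strongly polynomial time algorithm for the linear Fisher market with arbitrary proportional taxes and subsidies. The number of arithmetic operations is independent of the budgets, the utilities and the tax rates.

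### 1.1 The model

There is a set $B$ of buyers and a set $G$ of goods, each in unit supply. Buyer $i$ has a budget $e_i>0$. An extra good $0$, with price $1$ and unlimited supply, represents unspent money. Let $G_0=G\cup\{0\}$ and $n=|B|+|G_0|$.

Buyers are joined to $G_0$ by edges $a=1,\dots,m$, and parallel edges are permitted. Edge $a$ has a buyer $i(a)$, a good $j(a)$, a utility $U_a>0$ per unit, a *tax factor* $\tau_a>0$, and a capacity $c_a\in(0,\infty]$. We assume that every good of $G$ has an edge, and that $\sum_{i(a)=i}\tau_ac_a\ge e_i$ for each buyer $i$.

Let $y_a$ be the pre-tax value bought along $a$. The seller receives $y_a$. The buyer pays $\tau_ay_a$ and obtains utility $U_ay_a/p_{j(a)}$. An *allocation* is a vector $y$ with
$$0\le y\le c,\qquad \sum_{i(a)=i}\tau_ay_a=e_i\quad\text{for all } i\in B .$$
The *revenue* of good $j$ is $r_j(y)=\sum_{j(a)=j}y_a$.

Put $u_a=U_a/\tau_a$, so that the *bang-per-buck* of edge $a$ is $u_a/p_{j(a)}$. A *switch* of $y$ is a pair $(a,b)$ of distinct edges of one buyer with $y_a>0$ and $y_b<c_b$. Thus she can move money from $a$ to $b$. The allocation is *optimal at* prices $p>0$ if it maximizes each buyer's utility. Equivalently,
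$$p_{j(b)}\ \ge\ (u_b/u_a)\,p_{j(a)}\quad\text{for every switch }(a,b). \tag{1}$$
A switch is *tight* if equality holds. A pair $(p,y)$ is an *equilibrium* if $p_0=1$, $y$ is optimal at $p$, and $r_j(y)=p_j$ for all $j\in G$.

The market of [19] has $\tau=1$, $c=\infty$, and no edges to good $0$. Finite capacities give Vazirani's spending constraints [22]. Parallel edges with equal utilities and increasing tax factors give tax brackets.

**Example.** Let $u_a=1$ and $c_a=\infty$ on all edges. Buyers 1 and 2 have budget 3 and edges to goods 1 and 2, with $\tau_{11}=\tau_{22}=1$ and $\tau_{12}=\tau_{21}=3$. Buyer 3 has budget 2 and untaxed edges to goods 1 and 3. The prices $(3,3,2)$ clear the market. So do $(\frac32,\frac32,\frac32)$, with
$$(y_{11},y_{12},y_{21},y_{22},y_{31},y_{33})=\tfrac1{16}(3,15,13,9,8,24).$$
At the arithmetic or geometric mean of these vectors, buyer 3 spends $2>p_3$ on good 3. So the equilibrium set is convex neither in the prices nor in their logarithms.

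### 1.2 Related algorithmic results

Codenotti, Rademacher and Varadarajan [6] studied the complexity of exchange economies with taxes, and gave polynomial algorithms or approximation schemes in several cases. Chakraborty, Devanur and Karande [4] gave an approximation algorithm for Fisher markets with per-unit transaction costs, which have a convex program. The polynomial algorithms for gross substitutes markets [3, 5] rely on Walras's law at the sellers' prices. That law fails when tax revenue leaves the market.

In its work on strongly polynomial linear programming, OpenAI [18] introduced a search method that approximates fixed points of $\ell_\infty$-contractions in polynomial time; see Fearnley [11]. Mean payoff games are now solvable in strongly polynomial time as well; see Lu, Xiao and Fang [16].

Monotone homogeneous maps are $\ell_\infty$-nonexpansive in logarithmic coordinates [7], so this method is a natural tool for taxed markets. A direct application, however, needs a precision that grows with the lengths of the input numbers. Our main task is to remove that dependence.

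### 1.3 Contributions

i. An equilibrium of the market of Section 1.1 can be computed in strongly polynomial time (Theorem 4.1).

ii. For linear exchange economies with nonnegative proportional taxes and redistribution in fixed shares, an exact equilibrium can be computed in polynomial time, under a connectivity assumption (Theorem 5.1).

iii. For every fixed rational $\tau>1$, solving mean payoff games reduces to finding an equilibrium of a linear market with tax factors in $\{1,\tau\}$ (Theorem 6.1). Any polynomial extension of [19] to taxes must therefore also solve these games.

The first two results rest on the fixed point algorithm stated as Theorem 2.1. They inherit its large polynomial degree, and we make no claim of practicality.

### 1.4 Overview of the algorithm for step markets

In a *step market*, the revenue that a good must earn is a step function of its price. Such a market has two kinds of data. The numbers $u_a$ and the locations of the steps constrain the prices. The budgets, capacities, taxes and heights of the steps constrain the allocation.

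Suppose first that the data of the first kind are generic powers of two. At any prices, the edges on which buyers are indifferent form a forest, as in the perturbed market of [19]. On a forest, taxes are only a change of currency units. A maximum flow computation then tells us in which direction to move the prices that are farthest from a solution, and this suffices for the fixed point algorithm. That algorithm never sees the data of the second kind.

For general data we search for short integer exponents that can stand in for the true logarithms. This is in the spirit of Frank and Tardos [12], and of the calibration step in [18].

### 1.5 Overview of the main algorithm

Let $V$ measure the largest ratio of the numbers $u_a$ around a cycle of edges. Using step markets and Megiddo's parametric search [17], we estimate the equilibrium prices within a factor $V^{2n}$. This plays the role of the jump between scaling phases in [19]. One more step market reduces the error to a small root of $V$.

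That accuracy identifies an edge that is empty or full in equilibrium. Following Tardos [21], we fix the edge and repeat. When $V=1$, the estimate is exact.

## 2 Preliminaries

During the algorithm some edges are *fixed* at $0$ or at their capacity, and the others are *free*. Allocations must then agree with the fixed values, and switches use only free edges. At least one allocation will always exist. In computations we replace an infinite capacity by $e_{i(a)}/\tau_a$, which changes neither the allocations nor their switches.

The network $N(y)$ has node set $G_0$ and an arc from $j(a)$ to $j(b)$ for each switch $(a,b)$. This arc has *ratio* $u_b/u_a$ and *tie weight* $2^b-2^a$. Along a cycle, ratios multiply and tie weights add. A simple cycle, possibly a loop, is *positive* if its ratio exceeds 1, or if its ratio is 1 and its tie weight is positive.

We call $y$ *regular* if $N(y)$ has no positive cycle. An equilibrium is regular if its allocation is. Regularity is a lexicographic rule for breaking ties.

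**Lemma 2.1** *For each $j\in G_0$, let $\Pi_j$ assign to every possible revenue a nonempty interval, within a fixed compact subset of $(0,\infty)$. Suppose that each $\Pi_j$ has a closed graph. Then there are prices $p$ and a regular allocation $y$, optimal at $p$, with $p_j\in\Pi_j(r_j(y))$ for all $j$. In particular, the market of Section 1.1 has a regular equilibrium.*

**Proof.** Replace $u_a$ by $u_a\exp(\epsilon2^a)$. The allocations optimal at $p$ form a nonempty convex set, and this correspondence has a closed graph. Kakutani's theorem gives a pair $(p,y)$ with $y$ optimal at $p$ for the perturbed utilities and $p_j\in\Pi_j(r_j(y))$.

By (1), no cycle of $N(y)$ has perturbed ratio above 1. So $y$ is regular when $\epsilon$ is small. Let $\epsilon\to0$ along a convergent subsequence. Each switch of the limit is a switch of all late terms, so the limit has the required properties.

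For the last statement, take $\Pi_0=\{1\}$ and $\Pi_j(r)=\{\max(r,\mu)\}$ with $\mu>0$. Let $b$ be an edge of a good $j\in G$, and let $a$ be the edge on which its buyer $i$ spends the most. Then $p_{j(a)}\ge\min\{1,e_i/(m\tau_a)\}$. If $b$ is full, then $p_j\ge c_b$. Otherwise $p_j\ge(u_b/u_a)p_{j(a)}$. These bounds do not involve $\mu$, so for small $\mu$ we have $p_j=r_j(y)$. ■

Without taxes, two solutions are usually compared by counting money. The next lemma compares them using signs alone.

**Lemma 2.2** *Let $y$ and $y'$ be regular allocations for budgets $e\le e'$, optimal at $p$ and $p'$ respectively. Suppose that $y_a>y'_a$ for some edge $a$ of good $j$, as is the case if $r_j(y)>r_j(y')$. Then there is a simple path from $j$ to a good $k$ with the following properties.*

i. *The path lies in $N(y)$, and its reversal lies in $N(y')$.*

ii. *$r_k(y)<r_k(y')$.*

iii. *The ratio $p/p'$ is nondecreasing along the path. If it is constant, all switches of the path are tight at both $p$ and $p'$.*

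**Proof.** Consider the pairs $(a,b)$ of edges of one buyer with $y_a>y'_a$ and $y_b<y'_b$. Each is a switch of $y$, and its reversal is a switch of $y'$.

These arcs contain no simple cycle. The edges used by such a cycle would be distinct, so its tie weight would be nonzero. Then the cycle or its reversal would be positive.

Since $e\le e'$, every edge $a$ with $y_a>y'_a$ begins such a pair. Follow these arcs from $j$ for as long as possible. The last good $k$ has an edge with $y_b<y'_b$ and none with $y_a>y'_a$. This proves (ii). Finally, (1) gives
$$p_{j(b)}/p_{j(a)}\ \ge\ u_b/u_a\ \ge\ p'_{j(b)}/p'_{j(a)}$$
for each arc, which proves (iii). ■

**Lemma 2.3** *The prices of a regular equilibrium are unique, and they are nondecreasing in the budgets.*

**Proof.** Let $(p,y)$ and $(p',y')$ be regular equilibria for budgets $e\le e'$. If $p_j>p'_j$, Lemma 2.2 gives a good $k$ with $p_k>p'_k$ and $r_k(y)<r_k(y')$. This is impossible. ■

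From now on $\|\cdot\|$ is the $\ell_\infty$ norm. A map $f$ is *nonexpansive* if $\|f(x)-f(x')\|\le\|x-x'\|$ for all $x,x'$. We use the following result as a black box.

**Theorem 2.1** (OpenAI [18]; see [11, Theorem 4.1], and [16, Lemma 4] for this form) *Suppose that an oracle evaluates a nonexpansive map $f:[0,1]^d\to[0,1]^d$ at dyadic points, to any requested number of bits. A deterministic algorithm finds a dyadic $x$ with $\|f(x)-x\|\le2^{-b}$. Its bit complexity, including the lengths of queries and answers, is polynomial in $d$ and $b$.*

We will only be able to move toward one unknown point, without defining a nonexpansive map. The next lemma shows that this is enough. It is close to the way the search is used in [18], and we derive it from Theorem 2.1 for completeness.

**Lemma 2.4** *Let $A\ge 1\ge\delta$ be powers of two, and let $x^\circ\in[-A,A]^d$ be unknown. Suppose that a procedure, given a dyadic $x\in[-A,A]^d$, either stops or returns a point $h\in x+\{-\delta,\delta\}^d$ with*
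$$\|h-x^\circ\|\le\|x-x^\circ\|-\delta .$$
*Then we can find a point at which it stops, using a number of calls and further bit operations that is polynomial in $d$ and $\log(A/\delta)$.*

**Proof.** Run the algorithm of Theorem 2.1, rescaled to this box, with accuracy $\delta/2$. We define $f$ as the queries arrive. We maintain that $f$ is nonexpansive on the queried points, and that at each of them
$$\|f(x)-x^\circ\|\le\|x-x^\circ\|-\delta. \tag{2}$$

At a new query $x$, call the procedure, and suppose that it returns $h$. Let $I_j$ be the intersection of $[-A,A]$ with the intervals of center $f_j(x')$ and radius $\|x-x'\|$, over all earlier queries $x'$. Let $J_j$ be the interval of center $x_j^\circ$ and radius $\|x-x^\circ\|-\delta$. It contains $h_j$.

By the two invariants and the triangle inequality, all of these intervals meet pairwise. Hence $I_j\cap J_j\ne\emptyset$. Let $f_j(x)$ be the point of $I_j$ nearest to $h_j$. It lies between $h_j$ and a point of $I_j\cap J_j$, and so it lies in $J_j$. Both invariants are preserved. The answers need no larger denominators than the queries and $\delta$.

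The same interval argument extends any finite list of answers to a nonexpansive self-map of the box. So the algorithm keeps its time bound. If it returns a point, we treat that point as one more query. Should the procedure never stop, (2) gives $\|f(x)-x\|\ge\delta$ at the returned point, a contradiction. ■

## 3 The algorithm for step markets

### 3.1 Step markets

A *step market* has the buyers and edges of Section 1.1. Each good $j\in G_0$ has *rungs* $0<t_{j,1}<\dots<t_{j,k_j}$ and *levels* $R_{j,1}\le\dots\le R_{j,k_j-1}$.

A *solution* is a pair $(p,y)$ in which $y$ is regular and optimal at $p$, each $p_j$ lies in $[t_{j,1},t_{j,k_j}]$, and for $1\le l<k_j$,
$$p_j>t_{j,l}\ \Rightarrow\ r_j(y)\ge R_{j,l},\qquad\quad p_j<t_{j,l+1}\ \Rightarrow\ r_j(y)\le R_{j,l}. \tag{3}$$

The prices of good $j$ that are compatible with a given revenue form a nonempty interval whose endpoints are rungs. By Lemma 2.1, a solution exists. The *size* $s$ of the step market is $m$ plus the total number of rungs.

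We call a step market *integral* if the following two conditions hold.

i. Each $u_a$ and each rung is a power of two, given by its exponent, and the exponent is a multiple of 8.

ii. No nonzero $\chi\in\{0,\pm1\}^m$ satisfies $\prod_au_a^{\chi_a}=1$.

By (ii), a simple cycle of ratio 1 has tie weight 0. So in an integral market, an allocation that is optimal at some prices is regular. In Sections 3.2 and 3.3 the market is integral, and prices are stored as exponents.

### 3.2 Removing the taxes at fixed prices

Fix prices $p$. Each buyer fills her free edges in decreasing order of bang-per-buck, and runs out of money at some cutoff value. Call her free edges at the cutoff *marginal*. An allocation is optimal at $p$ exactly when the free edges above the cutoff are full and those below it are empty. Tight switches use only marginal edges.

By condition (ii), the marginal edges form a forest. So we can choose positive node weights $g$ with $g_{j(a)}=\tau_ag_{i(a)}$ on every marginal edge. The variable
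$$z_a=g_{j(a)}\,y_a=g_{i(a)}\,\tau_ay_a$$
measures both what the seller receives and what the buyer pays. In these variables the optimal allocations are the flows of an ordinary bipartite network. A strongly polynomial maximum flow algorithm [1] can therefore carry out the following two tasks.

**Check$(p)$** finds a solution with prices $p$, if there is one. Indeed, (3) only places lower and upper bounds on the revenues.

**Direction$(p)$** computes a set $Z$ of goods, as follows.

1. Let $R_j=R_{j,l}$, where $l$ is the number of rungs of $j$ that are at most $p_j$. Here we put $R_{j,0}=-1$ and $R_{j,k_j}=\sum_ac_a$.
2. Among the allocations optimal at $p$, find one, $y$, that maximizes $\sum_jg_j\min\{r_j(y),R_j\}$. To do so, send a maximum flow toward the targets $R_j$, and spend the remaining money on marginal edges arbitrarily.
3. Call $j$ *overpaid* if $r_j(y)>R_j$ and *underpaid* if $r_j(y)<R_j$. Return the set $Z$ of goods that can be reached from an overpaid good by a possibly empty path of tight switches of $y$.

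No maximizer in Step 2 has a path of tight switches from an overpaid good to an underpaid one, since a small augmentation would improve it. In particular, no good of $Z$ is underpaid.

### 3.3 Integral step markets

We first select the unknown point for Lemma 2.4. For $\epsilon>0$, raise all the levels in (3) by $\epsilon$, and take a solution. With its allocation fixed, the conditions on $\log_2p$ are bounds and difference constraints with constants in $8\mathbb Z$. They remain true if we round $\log_2p$ down to multiples of 8.

There are only finitely many rounded vectors. So there are prices $p^\circ$, with exponents in $8\mathbb Z$, and a sequence $\epsilon\to0$ along which $(p^\circ,y^\epsilon)$ solves the raised market and $y^\epsilon$ converges to some $y^\circ$. The pair $(p^\circ,y^\circ)$ solves the given market.

**Lemma 3.1** *Let $Z=\mathrm{Direction}(p)$.*

i. *If $j$ maximizes $p^\circ_j/p_j$ and $p_j^\circ>p_j$, then $j\in Z$.*

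ii. *If $j$ maximizes $p_j/p^\circ_j$ and $p_j>p_j^\circ$, then $j\notin Z$.*

**Proof.** By (3) and the choice of $R_k$, every good $k$ satisfies
$$p_k^\circ>p_k\ \Rightarrow\ r_k(y^\epsilon)>R_k,\qquad\quad p_k^\circ<p_k\ \Rightarrow\ r_k(y^\circ)\le R_k .$$

Consider (i). We may assume that $j$ is not overpaid, so that $r_j(y^\epsilon)>r_j(y)$. Apply Lemma 2.2 to $y^\epsilon$ and $y$, and obtain a path from $j$ to $k$. The ratio $p^\circ/p$ is largest at $j$, so it is constant on the path. Hence $r_k(y)>r_k(y^\epsilon)>R_k$, and the reversed path consists of tight switches of $y$. Thus $j\in Z$.

Consider (ii), and suppose that $j\in Z$. If $j$ is not already overpaid, send a small amount to it from an overpaid good along tight switches. We obtain a maximizer $y'$ for Step 2 with $r_j(y')>R_j\ge r_j(y^\circ)$.

Apply Lemma 2.2 to $y'$ and $y^\circ$. The price ratio is again constant on the path. So the path consists of tight switches of $y'$, and it ends at a good $k$ with $r_k(y')<r_k(y^\circ)\le R_k$. It leads from an overpaid good to an underpaid one, a contradiction. ■

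**Lemma 3.2** *An integral step market whose exponents have $b$ bits can be solved with a number of calls of Check and Direction, and of further bit operations, that is polynomial in $s$ and $b$.*

**Proof.** We apply Lemma 2.4 with $d=|G_0|$, $A=2^b$, $x^\circ=\log_2p^\circ$, and $\delta$ the largest power of two not exceeding $1/(2d)$.

Given $x$, round each coordinate to the nearest multiple of 8 and call Check. Stop if it finds a solution. Otherwise $D:=\|x-x^\circ\|\ge4$.

The fractional parts of $x$ leave a gap of length at least $1/d$ on the circle. So we can find $\theta\in[0,1)$ and an integer vector $\pi$ with
$$0\le x_j+\theta-\pi_j\le1-1/d\quad\text{for all } j .$$
Let $Z=\mathrm{Direction}(2^\pi)$. Return $h_j=x_j+\delta$ for $j\in Z$, and $h_j=x_j-\delta$ for $j\notin Z$.

We claim that $|h_j-x_j^\circ|\le D-\delta$. This is clear if $|x_j-x_j^\circ|\le D-1/d$. Suppose that $x_j^\circ-x_j>D-1/d$. Then $x^\circ_j>\pi_j$, and for every $k$,
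$$(x_k^\circ-\pi_k)-(x_j^\circ-\pi_j)<1/d+(1-1/d)=1 .$$
The left side is an integer, so $j$ maximizes $x^\circ-\pi$. By Lemma 3.1(i), $j\in Z$, and the claim follows. The case $x_j-x_j^\circ>D-1/d$ follows in the same way from Lemma 3.1(ii). ■

### 3.4 Arbitrary utilities and rungs

**Theorem 3.1** *A step market of size $s$ can be solved with a number of arithmetic operations and comparisons that is polynomial in $s$. The algorithm has the following two properties.*

i. *The levels enter only into affine expressions whose coefficients do not depend on the levels.*

ii. *The rungs and the $u_a$ enter only into products and quotients of polynomially many of them.*

**Proof.** List $u_1,\dots,u_m$ and then the rungs as $v_1,\dots,v_s$. For $\chi\in\{0,\pm1\}^s$ write $v^\chi=\prod_kv_k^{\chi_k}$, and let $\xi=(2,4,\dots,2^s)$. Call $\chi$ *positive* if $v^\chi>1$, or if $v^\chi=1$ and $\chi\cdot\xi>0$. Let
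$$Q=\{\omega\in\mathbb R^s:\ \chi\cdot\omega\ge1\text{ for every positive }\chi\}.$$

For small $\epsilon>0$, a large multiple of $\log v+\epsilon\xi$ lies in $Q$. By Cramer's rule, $Q$ then contains a point $\omega^0$ with $\|\omega^0\|\le s!$. It also contains the cube $(s+1)\omega^0+[-1,1]^s$.

We run the ellipsoid method [15] on $Q$. At each center $\omega$ we either solve the market or find a positive $\chi$ with $\chi\cdot\omega\le0$. Since $Q$ contains the cube, the second outcome occurs only polynomially often. The centers have length polynomial in $s$.

Given $\omega$ with common denominator $D$, put $\omega'=8(2^{s+1}D\omega+\xi)$. For nonzero $\chi$ we have $0<|\chi\cdot\xi|<2^{s+1}$. Hence $\chi\cdot\omega'\ne0$, and $\chi\cdot\omega'\le0$ implies $\chi\cdot\omega\le0$.

If $\omega'$ puts two rungs of a good in the wrong order, they give the required $\chi$. Otherwise replace each $v_k$ by $2^{\omega'_k}$, keeping the budgets, capacities, tax factors and levels. This market is integral. Solve it by Lemma 3.2, and let $y$ be the allocation found.

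Add a root of price 1 to $N(y)$. For each good $j$, let $[t,t']$ be the interval of prices compatible with $r_j(y)$. Add an arc from the root to $j$ with ratio $t$, and an arc from $j$ to the root with ratio $1/t'$. The conditions on the prices now say that the price at the head of each arc is at least its ratio times the price at its tail.

Each simple cycle has ratio $v^\chi$ for a vector $\chi\in\{0,\pm1\}^s$. The conditions can be met in the integral market, so every cycle has $\chi\cdot\omega'\le0$.

Run the Bellman–Ford algorithm on the true data, comparing the pairs $(v^\chi,\chi\cdot\xi)$ lexicographically. If it finds a positive cycle, we have the required $\chi$. If not, then $y$ is regular, and the largest ratios of paths from the root are prices that complete $y$ to a solution.

The levels are used only in the flow computations of Section 3.2 and in comparisons with revenues. The $v_k$ are used only in the Bellman–Ford algorithm. This proves (i) and (ii). ■

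## 4 A strongly polynomial time algorithm

### 4.1 The algorithm ClearMarket

Let $(p^*,y^*)$ be a regular equilibrium of the given market. We will fix edges only at their values in $y^*$. Fixing an edge only removes switches, so $(p^*,y^*)$ remains a regular equilibrium.

Choose a spanning forest of the free edges, and positive node weights $q$ with $q_{j(a)}=u_aq_{i(a)}$ on this forest. Let $V\ge1$ be the least number such that
$$1/V\le u_aq_{i(a)}/q_{j(a)}\le V\quad\text{for every free edge }a,$$
and let $W=V^{2n}$. By (1), the ratio $p/q$ falls by a factor of at most $V^2$ along a switch. So if $y$ is optimal at $p$ and $N(y)$ has a path from $j$ to $k$, then
$$p_k/q_k\ \ge\ (p_j/q_j)/W. \tag{4}$$

```
Algorithm ClearMarket
begin
  all edges are free;
  repeat
    compute q and V;
    p̂ := EstimatePrices(q, V);
    if V = 1 then return p̂ and RecoverAllocation(p̂);
    p := RefinePrices(p̂, V);
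    FixEdges(p);
end
```

We describe the four procedures in turn.

### 4.2 Estimating the prices

For $\lambda>0$, let $M(\lambda)$ be the following step market. Each $k\in G$ has the two rungs $q_k/(2W)$ and $2Wq_k$, and the level $\lambda q_k$. Good $0$ has a single rung, which is $2Wq_0$ if $\lambda q_0\le1$ and $q_0/(2W)$ otherwise.

**Lemma 4.1** *Let $(p,y)$ solve $M(\lambda)$, and let $j\in G$. If $p_j\ge q_j$, then $p_j^*\ge\lambda q_j/W$. If $p_j<q_j$, then $p_j^*\le\lambda q_jW$.*

**Proof.** Suppose that $p_j\ge q_j$. By Lemma 2.2 there is a path in $N(y)$, possibly empty, from $j$ to a good $k$ with $r_k(y)\le r_k(y^*)$. Its reversal lies in $N(y^*)$. By (4), $p_k>q_k/(2W)$.

If $k\in G$, then (3) gives $p_k^*=r_k(y^*)\ge r_k(y)\ge\lambda q_k$. If $k=0$, then $p_0^*=1\ge\lambda q_0$ by the choice of its rung. Applying (4) to the reversed path gives $p_j^*/q_j\ge\lambda/W$.

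Now suppose that $p_j<q_j$. There is a path in $N(y^*)$ from $j$ to a good $k$ with $r_k(y^*)\le r_k(y)$, whose reversal lies in $N(y)$. By (4), $p_k<2Wq_k$. As before, this implies $p_k^*\le\lambda q_k$. Then (4) gives $p_j^*/q_j\le\lambda W$. ■

Binary search on $\lambda$ would not be strongly polynomial. EstimatePrices uses parametric search [17] instead.

**Lemma 4.2** *With polynomially many operations, EstimatePrices finds $\hat p$ such that $\hat p/W\le p^*\le W\hat p$.*

**Proof.** Put $\hat p_0=1$, and fix $j\in G$. Let Test$(\lambda)$ solve $M(\lambda)$ by Theorem 3.1, and answer "high" if $p_j\ge q_j$ and "low" otherwise. By Theorem 3.1(i), each comparison that involves $\lambda$ asks for the sign of an affine function of $\lambda$.

We keep an open interval $(\alpha,\beta)$, initially $(0,\infty)$, such that
$$\alpha q_j/W\le p_j^*\le\beta q_jW .$$
Simulate Test with an unspecified $\lambda\in(\alpha,\beta)$. Whenever the affine function in a comparison changes sign at some $\lambda_0\in(\alpha,\beta)$, run Test$(\lambda_0)$. Set $\alpha=\lambda_0$ if the answer is high, and $\beta=\lambda_0$ if it is low. Lemma 4.1 preserves the invariant. The comparison now has one outcome on the whole interval, so the simulation can continue.

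At the end, Test gives the same answer for every $\lambda\in(\alpha,\beta)$. If that answer is high, Lemma 4.1 shows that $\beta$ is finite and $p_j^*\ge\beta q_j/W$, and we set $\hat p_j=\beta q_j$. If it is low, then $0<p_j^*\le\alpha q_jW$, and we set $\hat p_j=\alpha q_j$. The argument does not require the answers to be monotone in $\lambda$. ■

### 4.3 Refining the prices and fixing an edge

Suppose that $V>1$. Let $K=2nm+1$ and $\rho=V^{1/K}$. The number $\rho$ is handled symbolically, as explained in Section 4.5.

RefinePrices solves the following step market and returns its prices. Good $j\in G$ has the rungs $\hat p_j\rho^l$ for all integers $|l|\le2nK$. The level between two consecutive rungs equals the lower rung. Good $0$ has the single rung 1. By Lemma 4.2, $p_j^*$ lies between the first and the last rung of $j$.

**Lemma 4.3** *Every solution $(p,y)$ of this step market satisfies $p^*\le p\le\rho p^*$.*

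**Proof.** Let $k$ be any good with $p_k>\rho p_k^*$. Then $k\neq0$, and the largest rung below $p_k$ is at least $p_k/\rho$. By (3),
$$r_k(y)\ge p_k/\rho>p_k^*=r_k(y^*).$$
Starting from one such good, Lemma 2.2 would lead to another such good $k$ with $r_k(y)<r_k(y^*)$. So there is none.

Now let $k$ be any good with $p_k<p_k^*$. Then $k\ne0$, and $p_k$ is below the last rung. By (3), $r_k(y)\le p_k<r_k(y^*)$. Lemma 2.2, applied to $y^*$ and $y$, gives a contradiction in the same way. ■

**Lemma 4.4** *If $V>1$ and $p^*\le p\le\rho p^*$, then FixEdges finds a free edge that is empty or full in $y^*$, together with its value.*

**Proof.** An edge that attains $V$ closes a cycle with the spanning forest. For each buyer on this cycle, take the ratio of the bang-per-buck of her two cycle edges at $p$, in the order of the cycle. The prices cancel in the product of these ratios, which is $V$ or $1/V$. So some buyer has two free edges whose bang-per-buck differ by a factor of at least $V^{1/n}>\rho^m$.

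Sort her free edges by bang-per-buck at $p$. Two consecutive values differ by a factor greater than $\rho$. This gap splits the edges into a higher set $H$ and a lower set $L$. Passing from $p$ to $p^*$ changes any ratio of bang-per-buck by a factor of at most $\rho$. So at $p^*$ every edge of $H$ is strictly better than every edge of $L$.

Let $e'$ be her budget less her payments on fixed edges. If $\sum_{a\in H}\tau_ac_a\ge e'$, then all edges of $L$ are empty in $y^*$. Otherwise all edges of $H$ are full. FixEdges fixes them accordingly. ■

### 4.4 Recovering the allocation

If $V=1$, then $W=1$ and $\hat p=p^*$. RecoverAllocation solves the step market in which each $j\in G$ has the rungs $p_j^*/2$ and $2p_j^*$ and the level $p_j^*$. Good $0$ has the single rung 1.

**Lemma 4.5** *Every solution $(p,y)$ of this step market has $y=y^*$.*

**Proof.** Suppose that $y\ne y^*$. Then $y^*_a>y_a$ for some edge $a$. By Lemma 2.2, applied to $y^*$ and $y$, some good $j$ has $r_j(y)>r_j(y^*)$. A second application gives a good $k\ne j$ with $r_k(y)<r_k(y^*)$ and $p_k/p_k^*\ge p_j/p_j^*$.

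By (3), $p_j/p_j^*=2$ unless $j=0$, and $p_k/p_k^*=1/2$ unless $k=0$. The ratio for good $0$ is 1. Since $j\neq k$, this is a contradiction. ■

### 4.5 Correctness and running time

**Theorem 4.1** *ClearMarket computes an equilibrium of the market of Section 1.1. The number of additions, subtractions, multiplications, divisions and comparisons is polynomial in $n+m$. For rational data, all numbers that occur have length polynomial in the length of the input.*

**Proof.** By Lemmas 4.2 to 4.4, every iteration except the last fixes an edge at its value in $y^*$. If no edge is free, then $V=1$. So there are at most $m+1$ iterations. By Lemmas 4.2 and 4.5 the output is $(p^*,y^*)$.

Each iteration solves polynomially many step markets of polynomial size. The ellipsoid method and the fixed point algorithm work on numbers whose length is polynomial in $n+m$. Their bit operations, including rounding, therefore fit within the bound.

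We next deal with $\rho$. By Theorem 3.1, every comparison in RefinePrices and FixEdges asks for the sign of $P(\rho)$, where $P$ is an explicitly known polynomial of polynomial degree. (Negative powers of $\rho$ can be cleared.) Since $K$ is odd, $\rho$ is the only real root of $X^K-V$. The sign is thus the Tarski query of $P$ with respect to $X^K-V$, that is, the sum of the signs of $P$ at its real roots. Signed subresultants compute it with polynomially many operations, on numbers of polynomial length [2, Chapters 8 and 9]. No root is ever extracted.

Finally, consider the lengths of the numbers. The quantities $q$, $g$, $V$ and $W$ are products and quotients of polynomially many input numbers. Each flow computation starts afresh from the input and the levels, and after scaling by $g$ it only adds, subtracts and compares. Each $\hat p_j/q_j$ is the root of one affine function formed in this way. Only the list of fixed edges passes from one iteration to the next, so the lengths do not accumulate. ■

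## 5 Exchange economies with taxes

We now consider the pure exchange case of the model of Shoven and Whalley [20], with linear utilities. All capacities are infinite, good $0$ is absent, and $\tau_a\ge1$.

Trader $i$ owns $w_{ij}\ge0$ units of good $j$, where $\sum_iw_{ij}=1$. She receives a share $\theta_i\ge0$ of the tax revenue, where $\sum_i\theta_i=1$. An *equilibrium* is a pair $(p,y)$ that is a Fisher equilibrium for the budgets
$$e_i=\sum_jw_{ij}p_j+\theta_i\sum_a(\tau_a-1)y_a. \tag{5}$$

We assume that every trader owns something and has an edge. Draw an arc $j\to k$ if some owner of good $j$ has an edge to good $k$. The economy is *strongly connected* if this digraph is.

**Theorem 5.1** *Every strongly connected economy of this kind with rational data has a rational equilibrium, and one can be computed in polynomial time.*

**Proof.** Let $0<\eta\le1/2$ be chosen below. For $p>0$, let $\Phi(p)$ be the regular Fisher equilibrium prices for the budgets
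$$e_i(p)=(1-\eta)\sum_jw_{ij}p_j+\eta\theta_i .$$
Fisher prices are monotone in the budgets by Lemma 2.3, and they scale with the budgets because there are no capacities. So for $\lambda\ge1$, the inequality $p\le\lambda p'$ implies $\Phi(p)\le\lambda\Phi(p')$. Hence $x\mapsto\log_2\Phi(2^x)$ is nonexpansive.

We need two bounds. Since $1\le\tau_a\le\tau_{\max}$,
$$\eta/\tau_{\max}\ \le\ \sum_j\Phi_j(p)\ \le\ (1-\eta)\sum_jp_j+\eta. \tag{6}$$
Let $M=4m\tau_{\max}u_{\max}/(u_{\min}w_{\min})$, where $w_{\min}$ is the least positive endowment. Applying (1) to the edge on which a trader spends the most gives
$$\Phi_k(p)\ge2p_j/M\quad\text{for every arc }j\to k. \tag{7}$$

Let $A=\lceil\log_2(nM^{n+1}/\eta)\rceil$, and truncate each coordinate of the nonexpansive map to $[-A,A]$. It remains nonexpansive, and by Theorem 4.1 we can evaluate it to any precision in polynomial time.

Theorem 2.1 now gives a rational $p$ with $|p_j-\bar p_j|\le\eta\bar p_j/2$ for all $j$. Here $p'=\Phi(p)$, and $\bar p$ is $p'$ truncated to $[2^{-A},2^A]$.

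We claim that $\bar p=p'$. By (6) and $n2^{-A}\le\eta$,
$$\sum_jp_j\le(1+\eta/2)\Big((1-\eta)\sum_jp_j+2\eta\Big).$$
So $\sum_jp_j\le5$, and hence $\sum_jp'_j\le5<2^A$. Nothing is truncated from above, and $p'\le\bar p\le2p$.

By (7), $p_k\ge p'_k/2\ge p_j/M$ along every arc. Strong connectivity and (6) then give, for every $k$,
$$p'_k\ \ge\ M^{-n}\max_jp'_j\ \ge\ \eta/(nM^{n+1})\ \ge\ 2^{-A}.$$
Nothing is truncated from below, which proves the claim.

Let $y'$ be the Fisher allocation that accompanies $p'$, and let $z=(1-\eta)p-p'$. Then $|z_j|\le2\eta p'_j$. The tax revenue is $\sum_ie_i(p)-\sum_jp'_j=\eta+\sum_jz_j$. So at $(p',y')$ the two sides of (5) differ by
$$\Big|\sum_jw_{ij}z_j-\theta_i\sum_jz_j\Big|\ \le\ 4\eta\sum_jp'_j .$$

Consider the linear program in $(p,y)$ with the following constraints.

- The prices sum to 1, and each is at least $M^{-n}/n$.
- The vector $y$ is nonnegative, vanishes outside the support of $y'$, and has $r(y)=p$.
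- Inequality (1) holds for every switch of $y'$.

The objective is to minimize the largest violation of (5), where $e_i$ stands for $\sum_{i(a)=i}\tau_ay_a$. Dividing $(p',y')$ by $\sum_jp'_j$ shows that the optimum is at most $4\eta$.

Whatever the support of $y'$, this program has an encoding length that is polynomial in the input length and independent of $\eta$. So its optimum is either 0 or at least a known bound $\nu>0$ of polynomial length. Choose $\eta<\nu/4$. The optimum is then 0, and an optimal vertex gives a rational equilibrium. ■

## 6 Taxed markets encode mean payoff games

A *mean payoff game* is played on a digraph with $N$ nodes and integer arc weights. Every node has an outgoing arc and belongs to Max or to Min, who chooses the next arc there. By positional determinacy [9], exactly one of the following holds for each starting node.

- Max *wins*: she has a positional strategy under which all reachable cycles have nonnegative weight.
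- Min *wins*: he has one under which all reachable cycles have negative weight.

**Theorem 6.1** *Fix a rational $\tau>1$. From a mean payoff game one can construct in polynomial time a market with infinite capacities, no edges to good $0$, and tax factors in $\{1,\tau\}$, such that any equilibrium price vector determines the winner at every node.*

**Proof.** Let $\sigma=(1+\tau)/2$, and fix a rational $\kappa>1$ with $\kappa^2\sigma\le\tau$.

Replace each weight $d$ by $(N+1)d+1$. The winners do not change, and no simple cycle has weight zero. Let $\Omega$ be $N$ times the largest absolute weight. Choose a rational $\delta>0$ with $\delta\Omega^2\le1/2$ and $2\delta\Omega<\ln\kappa$, and give an arc of weight $d$ the *multiplier* $\gamma=1+\delta d$.

For any set of at most $N$ arcs, the logarithm of the product of the multipliers is within $\delta^2\Omega^2$ of $\delta$ times the total weight. So such a product lies strictly between $1/\kappa$ and $\kappa$. On a simple cycle it is above 1 if the weight is positive, and below 1 if the weight is negative.

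Choose $L\ge1$ with $\sigma^L$ at least the number of arcs. Subdivide each arc by $L$ new nodes, which belong to Min. The first piece keeps the multiplier, and the others have multiplier 1. Put $q_v=1$ at the original nodes, and $q_v=\sigma^{-l}$ at the $l$-th new node of an arc. Then every node $w$ satisfies
$$\sum_{v\to w}q_v\le\sigma q_w. \tag{8}$$

The goods are the nodes. For a node $v$ of Min, create one buyer who holds all the arcs leaving $v$. For a node $v$ of Max, create one buyer for each arc leaving $v$. Every buyer of $v$ has budget $q_v$ and an untaxed edge to good $v$ with $u=q_v$. For each arc $v\to w$ that she holds, she has an edge to good $w$ with tax factor $\tau$ and $u=q_w/\gamma_{vw}$.

Let $p$ be equilibrium prices, and let $x_v=p_v/q_v$. The edges just described have bang-per-buck $1/x_v$ and $1/(\gamma_{vw}x_w)$. Let $T_v$ be the maximum of $\gamma_{vw}x_w$ over the arcs leaving $v$ if $v$ belongs to Max, and the minimum otherwise.

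If $x_v<1$, no buyer of $v$ can spend her whole budget on good $v$, so each uses a taxed edge. If $x_v>\sigma/\tau$, then by (8) the taxed edges cannot supply the revenue of good $v$, so some buyer of $v$ uses her untaxed edge. Therefore
$$x_v<1\ \Rightarrow\ x_v\ge T_v,\qquad\quad x_v>\sigma/\tau\ \Rightarrow\ x_v\le T_v. \tag{9}$$

Suppose that Max wins from $v$ and $x_v\le1/\kappa$. Let Max follow her winning strategy, and let Min choose arcs that attain $T$, until a node repeats. By (9) and induction, each node $w$ of this play has $x_w$ at most $x_v$ divided by the product of the multipliers so far. Hence $x_w<1$, and (9) applies at every step. Around the final cycle the multipliers then have product at most 1, a contradiction.

Suppose that Min wins from $v$ and $x_v\ge1/\kappa\ge\kappa\sigma/\tau$. The symmetric play stays above $\sigma/\tau$ and closes a cycle with product at least 1, again a contradiction.

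So Max wins from $v$ if and only if $x_v>1/\kappa$. ■

## 7 Summary

Proportional taxes take Fisher's linear market outside the known convex programs and make it at least as hard as mean payoff games. We have shown that an equilibrium can still be computed in strongly polynomial time. Lemma 2.2 takes the place of conservation of money, and step markets keep the input numbers away from the fixed point algorithm.

Two questions remain open. Our algorithm for exchange economies is only weakly polynomial. Our results also do not cover markets that combine proportional and per-unit taxes, where a buyer's choice no longer depends on price ratios alone.
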